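# A Short Proof for Learning Residual Alternating Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm AL\*\* of Berndt, Liśkiewicz, Lutter, and Reischuk learns a residual alternating automaton for any regular language. We give a short, self-contained proof of their main theorem, based on the set of states that accept a given word. One lemma yields termination, the query bounds, and minimality. A second lemma, a chain of three inclusions, yields residuality. One clause of the original statement needs a correction: the number of equivalence queries is governed by the minimal DFA for the reverse of the target language, not for the language itself. We show that the printed bound fails by an exponential margin and that our bound on the number of counterexamples is attained.

## 1 Introduction

Angluin's algorithm L\* [1] identifies the minimal deterministic automaton (DFA) of a regular language from membership and equivalence queries. It relies on the fact that each state of this DFA accepts a residual of the language. Denis, Lemay, and Terlutte [7] studied nondeterministic automata with the same property, and Bollig, Habermehl, Kern, and Leucker [4] showed how to learn them.

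For alternating automata (AFAs), Angluin, Eisenstat, and Fisman [2] gave the algorithm AL\* and conjectured that its output is residual. Berndt, Liśkiewicz, Lutter, and Reischuk [3] refuted the conjecture and repaired the algorithm with a second equivalence test. Their main theorem [3, Theorem 2] says that the resulting algorithm AL\*\* returns a residual AFA, which has the least possible number of states if its basis is optimal. It also bounds the number of queries.

In related work, Kasprzik [9] obtained residual nondeterministic automata from a table for the reverse language. Van Heerdt, Sammartino, and Silva [8] treated alternation in a general learning framework based on monads, and Kinoshita and Waga [10] extended AL\* to real-time automata. The only earlier proof of the theorem on AL\*\* that we know is the original one.

That proof passes through seven lemmas and two further claims. Its longest step expands the configurations of the automaton into disjunctive normal form and traces their monomials. We instead read the input backwards and record which states accept it, a classical view of alternation [5,6]. This brings two simplifications.

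- The longest step, Lemma 5 of [3], becomes a single use of monotonicity.
- Lemma 3 of [3] extends to all words whose suffixes behave like column labels. In this form it gives termination without comparing successive hypotheses. It also shows that every residual AFA is matched in size by a hypothesis, which minimality requires and [3] leaves implicit.

Measuring progress by columns is taken from [2,3]. Steps (a) and (b) of our Lemma 2 are the arguments of Lemmas 8 and 9 of [3], restated for sets of states.

Our statement differs from the printed one in one respect. Let $\kappa_L$ and $\hat\kappa_L$ be the numbers of states of the minimal complete DFAs for $L$ and for its reverse. Theorem 2 of [3] asserts at most $\kappa_L$ equivalence queries, whereas its proof bounds the number of counterexamples in terms of $\hat\kappa_L$. The printed bound is false. We replace it by $2\hat\kappa_L$ queries, of which at most $\hat\kappa_L-1$ fail, and prove all other assertions as stated.

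Section 2 fixes notation and Section 3 proves the theorem. Section 4, on which that proof does not depend, shows that the correction is necessary.

## 2 Preliminaries

Let $\mathcal F(Q)$ be the set of formulas built from variables in $Q$ with $\wedge,\vee,\top,\bot$. We write $X\models\varphi$ if $\varphi$ holds when exactly the variables in $X$ are true. These formulas are *monotone*: $X\models\varphi$ and $X\subseteq Y$ imply $Y\models\varphi$.

### 2.1 Automata

An AFA $\mathfrak A=(Q,Q_0,F,\delta)$ over $\Sigma$ has a finite state set $Q$, an initial formula $Q_0\in\mathcal F(Q)$, accepting states $F\subseteq Q$, and transitions $\delta(q,a)\in\mathcal F(Q)$. Reading a letter $a$ replaces each variable $q$ of a formula by $\delta(q,a)$. Reading a word $w$ thus turns $\varphi$ into a formula $\delta(\varphi,w)$. The automaton accepts $w$ if $F\models\delta(Q_0,w)$, and the state $q$ accepts $w$ if $F\models\delta(q,w)$.

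Let $S(w)$ be the set of states that accept $w$. Then $S(\epsilon)=F$, and since reading is substitution,

$$q\in S(aw)\iff S(w)\models\delta(q,a),\qquad xw\in L(\mathfrak A)\iff S(w)\models\delta(Q_0,x). \tag{1}$$

By monotonicity,

$$S(v)\subseteq S(w)\ \text{ and }\ xv\in L(\mathfrak A)\quad\Longrightarrow\quad xw\in L(\mathfrak A). \tag{2}$$

### 2.2 Residuality

Fix a regular language $L$. Its *residuals* are the languages $u^{-1}L=\{w\mid uw\in L\}$, and there are $\kappa_L$ of them. An AFA for $L$ is *residual* (an RAFA) if the language accepted by each state is a residual of $L$.

The *column* of a word $w$ is
$$C(w)=\{x\in\Sigma^*\mid xw\in L\}.$$
Reversing all words turns the columns into the residuals of the reverse of $L$, so there are exactly $\hat\kappa_L$ columns. For a set $P$ of words, let $C_P(w)=C(w)\cap P$.

### 2.3 Learning Algorithms

A membership query asks whether a word is in $L$. An equivalence query asks whether an AFA accepts $L$. If it does not, the learner receives a misclassified word, called a *counterexample*.

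A *table* consists of a finite prefix-closed set $U$ and a finite suffix-closed set $V$, both containing $\epsilon$. The *row* of $x\in U\cup U\Sigma$ is $x^{-1}L\cap V$. In all tables that we use, the words of $U$ have distinct rows, so we name these rows by their words.

**Definition 1.** A set $P\subseteq U$ *generates* the row of $x$ if some $\varphi_x\in\mathcal F(P)$ satisfies
$$xv\in L\iff C_P(v)\models\varphi_x\qquad\text{for all }v\in V.$$
It is a *basis* if it generates the rows of all $x\in U\cup U\Sigma$.

**Definition 2.** For a basis $P$ and $x\in U\cup U\Sigma$, let
$$b^P(x)=\bigvee_{v\in V,\ xv\in L}\ \ \bigwedge_{p\in C_P(v)}p,$$
where an empty disjunction is $\bot$ and an empty conjunction is $\top$. The *hypothesis* $\mathfrak A^P$ has states $P$, initial formula $b^P(\epsilon)$, accepting states $C_P(\epsilon)$, and transitions $\delta(p,a)=b^P(pa)$.

Spelled out, the formula says that

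$$X\models b^P(x)\iff \text{some }v\in V\text{ has }xv\in L\text{ and }C_P(v)\subseteq X. \tag{3}$$

We write $S_P(w)$ for the set of states of $\mathfrak A^P$ that accept $w$. If $S_P(w)=C_P(w)$ for all $w$, then each state $p$ accepts exactly $p^{-1}L$.

## 3 Learning Alternating Automata

### 3.1 Analysis of the Hypotheses

Fix a table and a basis $P$. Call a column *known* if it equals $C(v)$ for some $v\in V$. Call a word *covered* if all its suffixes, including the word itself, have known columns. Every word of $V$ is covered.

**Lemma 1.** *If $w$ is covered, then $S_P(w)=C_P(w)$ and $\mathfrak A^P$ classifies $w$ correctly.*

*Proof.* We first show that if $C(w)$ is known, then

$$C_P(w)\models b^P(x)\iff xw\in L\qquad\text{for all }x\in U\cup U\Sigma. \tag{4}$$

Both sides depend only on $C(w)$, so we may assume $w\in V$. If $xw\in L$, take $v=w$ in (3). Conversely, let $v\in V$ satisfy $xv\in L$ and $C_P(v)\subseteq C_P(w)$. Then $C_P(v)\models\varphi_x$, hence $C_P(w)\models\varphi_x$, hence $xw\in L$.

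Now use induction on the length of a covered word. By definition, $S_P(\epsilon)=C_P(\epsilon)$. If $aw$ is covered, then so is $w$, and (1), the induction hypothesis, and (4) give
$$p\in S_P(aw)\iff C_P(w)\models b^P(pa)\iff paw\in L.$$
Correct classification follows from (1) and (4) with $x=\epsilon$. □

Since $P$ is a basis, so is $U$. When both hypotheses are correct, the identity of Lemma 1 holds for all words.

**Lemma 2.** *If $L(\mathfrak A^P)=L=L(\mathfrak A^U)$, then $\mathfrak A^P$ is residual.*

*Proof.* We show that for every $w$,
$$C_P(w)\ \overset{(a)}{\subseteq}\ S_U(w)\cap P\ \overset{(b)}{\subseteq}\ S_P(w)\ \overset{(c)}{\subseteq}\ C_P(w).$$

(a) For $u\in U$, every monomial of $b^U(u)$ contains $u$. So in $\mathfrak A^U$ the state $\epsilon$ accepts every word of $L$, and if a state $u$ accepts $az$ with $ua\in U$, then the state $ua$ accepts $z$. Given $p\in P$ with $pw\in L$, apply this along the prefixes of $p$ to get $p\in S_U(w)$.

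(b) We use induction on $|w|$, with equality for $\epsilon$. If $p\in S_U(aw)\cap P$, then (3) gives $v\in V$ with $pav\in L$ and $C_U(v)\subseteq S_U(w)$. Intersecting with $P$ yields $C_P(v)\subseteq S_U(w)\cap P\subseteq S_P(w)$, so $p\in S_P(aw)$.

(c) Again equality holds for $\epsilon$. If $p\in S_P(aw)$, then (3) and Lemma 1 give $v\in V$ with $pav\in L$ and $S_P(v)=C_P(v)\subseteq S_P(w)$. As $\mathfrak A^P$ accepts $L$, (2) yields $paw\in L$. □

### 3.2 Learning Residual Alternating Automata

In our notation, the algorithm of [3] reads as follows. Each table entry is filled by one membership query when it first appears.

> **Algorithm 1: AL\*\*.** Start with $U=V=\{\epsilon\}$ and repeat the following round.
>
> 1. While some $x\in U\Sigma$ has a row that $U$ does not generate, add $x$ to $U$.
> 2. Choose an inclusion-minimal basis $P\subseteq U$.
> 3. Ask whether $L(\mathfrak A^P)=L$. If so, ask whether $L(\mathfrak A^U)=L$.
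> 4. If both answers are positive, return $\mathfrak A^P$. Otherwise add all suffixes of the counterexample to $V$.

The returned basis is *optimal* if no table for $L$ has a smaller basis whose hypothesis is an RAFA for $L$. Let $\ell$ be the length of the longest counterexample, with $\ell=1$ if there is none.

**Theorem 1.** *For every regular language $L$, the algorithm AL\*\* terminates and returns an RAFA $\mathfrak A^P$ for $L$. If $P$ is optimal, then no RAFA for $L$ has fewer states. The algorithm receives at most $\hat\kappa_L-1$ counterexamples and asks at most $2\hat\kappa_L$ equivalence queries and $\kappa_L\hat\kappa_L(1+|\Sigma|)\ell$ membership queries.*

*Proof.* A word enters $U$ only if its row is new, and distinct rows stay distinct when $V$ grows. Hence the words of $U$ have distinct residuals, $|U|\le\kappa_L$, and step 1 always ends.

By Lemma 1 a counterexample is not covered, so adding its suffixes makes a further column known. One column is known at the start. Thus there are at most $\hat\kappa_L-1$ counterexamples and at most $\hat\kappa_L$ rounds, each with at most two equivalence queries. The final table has at most $\kappa_L(1+|\Sigma|)$ row labels, and $|V|\le1+(\hat\kappa_L-1)\ell\le\hat\kappa_L\ell$. This bounds the membership queries. The output has passed both tests, so it is an RAFA for $L$ by Lemma 2.

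For minimality, let $(Q,Q_0,F,\delta)$ be any RAFA for $L$. We exhibit a table $(U',V')$ with a basis of size at most $|Q|$ whose hypothesis is an RAFA for $L$. Let $U'$ consist of the labels of the paths from the initial state in a spanning tree of the minimal DFA. It is prefix-closed and has one word for each residual. Let $V'$ consist of all words up to a length at which every column has occurred. Then the words of $U'$ have distinct rows, and every word is covered.

Each $q\in Q$ accepts $u_q^{-1}L$ for some $u_q\in U'$, that is, $q\in S(v)\iff u_q\in C(v)$. By (1), replacing each $q$ by $u_q$ in $\delta(Q_0,x)$ gives a formula $\varphi_x$ as in Definition 1. So $P'=\{u_q\mid q\in Q\}$ is a basis, and by Lemma 1 its hypothesis is an RAFA for $L$. If $P$ is optimal, then $|P|\le|P'|\le|Q|$. □

## 4 On the Number of Equivalence Queries

For $L=\Sigma^*$ we have $\kappa_L=\hat\kappa_L=1$, and AL\*\* asks two equivalence queries. This already exceeds the bound printed in [3]. The next result shows that the discrepancy can be exponential, even if only failed queries are counted.

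**Theorem 2.** *For every even $n\ge2$ there is a language $L$ with $\kappa_L=n$ and $\hat\kappa_L=\binom n{n/2}$ on which a suitable equivalence oracle gives AL\*\* exactly $\hat\kappa_L-1$ counterexamples, whichever choices the algorithm makes.*

*Proof.* Let $\Sigma$ be the set of all permutations of $\{1,\dots,n\}$. Write $i\cdot w$ for the image of $i$ under the letters of $w$, applied from left to right. Fix $G\subseteq\{2,\dots,n\}$ of size $n/2$ and put
$$L=\{w\mid 1\cdot w\in G\},\qquad X_w=\{i\mid i\cdot w\in G\}.$$
Then $C(w)=\{x\mid 1\cdot x\in X_w\}$. So the columns correspond to the subsets of size $n/2$, and each is the column of a single letter. Every point is reachable from $1$ and any two points are separated by such a subset, so $\kappa_L=n$.

It suffices to show that, while some column is unknown, $\mathfrak A^P$ has a counterexample that adds at most one column. The first hypothesis has initial formula $\bot$, and the oracle returns a letter $d\in L$. In a later round, take a letter $a$ whose column is unknown.

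- *Case 1: no $v\in V$ has $C_P(v)\subseteq S_P(a)$.* By (3), neither $S_P(a)$ nor $\emptyset$ satisfies any $b^P(x)$. Choose the letter $c$ for which $ca$ acts as $d$. Then $S_P(ca)=\emptyset$, so $ca\in L$ is rejected. Since $C(ca)=C(d)$, this counterexample adds only $C(a)$.

- *Case 2: some $v\in V$ has $S_P(v)=C_P(v)\subseteq S_P(a)$.* The sets $X_v$ and $X_a$ are distinct and of equal size, so there is $i\in X_v\setminus X_a$. Choose a letter $c$ that maps $1$ to $i$ and $G$ onto $X_a$. Then $cv\in L$ and $ca\notin L$, so by (2) one of these words is a counterexample. All proper suffixes of $cv$ lie in $V$, and $C(ca)=C(\epsilon)$. Either word therefore adds at most one column. □

The large alphabet is not essential for an exponential gap. Every permutation is a product of $O(n^2)$ factors from $\{(1\,2),(1\,2\cdots n)\}$. Over this binary alphabet the same argument works with words of length $O(n^2)$ in place of $a,c,d$. Each round then adds $O(n^2)$ words to $V$, which forces $\Omega\big(\binom n{n/2}/n^2\big)$ rounds.

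## 5 Discussion

The analysis of AL\*\* comes down to the identity $S_P(w)=C_P(w)$. It always holds for covered words, and it holds for all words once both equivalence tests succeed. We never used that the basis in step 2 is inclusion-minimal, so Theorem 1 applies to any rule for choosing a basis.

Theorem 2 is a limitation of AL\*\* and not of the learning problem. A different learner can find the minimal DFA with at most $\kappa_L$ equivalence queries by running L\* [1], and then compute the table $(U',V')$ of Section 3.2 without further queries. By Lemma 1, every basis of this possibly very large table yields an RAFA for $L$.

## References

1. Dana Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.
2. Dana Angluin, Sarah Eisenstat, and Dana Fisman. Learning regular languages via alternating automata. In *Proc. 24th IJCAI*, pages 3308–3314, 2015.
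3. Sebastian Berndt, Maciej Liśkiewicz, Matthias Lutter, and Rüdiger Reischuk. Learning residual alternating automata. *Electronic Colloquium on Computational Complexity*, Report TR17-046, 2017. Conference version in *Proc. 31st AAAI*, 2017. Our numbering and comments refer to the report.
4. Benedikt Bollig, Peter Habermehl, Carsten Kern, and Martin Leucker. Angluin-style learning of NFA. In *Proc. 21st IJCAI*, pages 1004–1009, 2009.
5. Janusz A. Brzozowski and Ernst Leiss. On equations for regular languages, finite automata, and sequential networks. *Theoretical Computer Science*, 10:19–35, 1980.
6. Ashok K. Chandra, Dexter C. Kozen, and Larry J. Stockmeyer. Alternation. *J. ACM*, 28(1):114–133, 1981.
7. François Denis, Aurélien Lemay, and Alain Terlutte. Residual finite state automata. In *Proc. 18th STACS*, LNCS 2010, pages 144–157, 2001.
8. Gerco van Heerdt, Matteo Sammartino, and Alexandra Silva. Optimizing automata learning via monads. arXiv:1704.08055, 2017.
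9. Anna Kasprzik. Learning residual finite-state automata using observation tables. In *Proc. 12th DCFS*, pages 205–212, 2010.
10. Kazuki Kinoshita and Masaki Waga. Learning alternating real-time automata. arXiv:2606.19822, 2026.
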